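# Minimax Universal FIR MMSE Filtering of Stationary Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—A strictly stationary signal with finite second moment, and otherwise unknown law, is observed in independent, zero mean, i.i.d. noise with known variance $\sigma^2$ and finite fourth moment. We construct a causal estimator whose mean-squared error (MSE) at every time $n$ exceeds that of the Wiener finite impulse response (FIR) filter of order $d$ by at most $C\sigma^2\min\{1,d/n\}$. The constant $C$ depends only on the kurtosis of the noise. No bound on the amplitude, power or mixing time of the signal is needed. A lower bound in Gaussian noise shows that this order is optimal for all $n$ and $d$. The minimax time-averaged regret over these models is therefore of order $\sigma^2(d/n)\log(1+n/d)$. We also show that the universal filter of Moon and Weissman has an excess MSE at time $n$ that does not vanish uniformly over bounded stationary signals. The main tool is a deterministic inequality for the determinant of a sample covariance matrix, derived from the location of the zeros of minimum-phase polynomials.**

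***Index Terms*—FIR MMSE filtering, minimax lower bounds, minimum-phase polynomials, stationary processes, universal filtering.**

## I. Introduction

The Wiener FIR filter is determined by the autocorrelations of the signal. When these are unknown, the filter must be learned from the noisy observations. Moon and Weissman [1] showed that, for bounded signals and noise, knowledge of the noise variance suffices. They proved a regret bound for individual sequences and deduced [1, Corollary 1] that, for every bounded stationary signal, the MSE averaged over times $1,\dots,n$ exceeds the Wiener MSE by $O(\log n/n)$.

This guarantee leaves three questions.

- **Amplitude.** Its constant grows polynomially with the signal amplitude, although simply reporting the observation has MSE $\sigma^2$ at every amplitude. Is this dependence necessary?
- **Order.** The choice $d=O(\log n)$ is suggested in [1, Sec. VIII]. How fast can $d$ grow?
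- **Current error.** The usual criterion for a stationary signal is the MSE at a given time, which a bound on the time average does not control. What can be guaranteed at time $n$?

We answer all three for i.i.d. noise of bounded kurtosis. Over all strictly stationary signals with finite second moment, an excess MSE of order $\sigma^2\min\{1,d/n\}$ is achievable at time $n$. In Gaussian noise, no smaller order is.

Two lines of research are close to this work. The first concerns learning linear filters. Garber and Hazan [2] extended [1] to regret on every interval. Their cumulative bound is $O(d^4B_X^4(B_X+B_N)^4\sigma^{-6}\log n)$, where $B_X$ and $B_N$ bound the signal and the noise. Polylogarithmic prediction regret is known for marginally stable linear systems with stochastic noise, with constants that depend on the system [3], [4]. In particular, [3] exploits the fact that the current state is a small combination of past states. Juditsky and Nemirovski [5] obtained pointwise bounds without amplitude restrictions in Gaussian noise, at the price of multiplicative factors in the oracle error.

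The second line concerns predicting the next symbol without mixing assumptions. There the parametric rate fails. The minimax Kullback–Leibler risk has order $\log\log n/n$ for two-state Markov chains [6], and $\log n/n$ for larger fixed alphabets and for hidden Markov models [7], [8]. Our result shows that FIR filtering has no such penalty, even though the signal belongs to no parametric family.

Our filter is assembled from known ideas: recursive residuals [9], James–Stein shrinkage [10], linearly increasing weights [11], and averaging over window lengths [7], [8]. For fixed $d$ and fixed amplitude bounds, the last two are standard tools for obtaining a rate of $1/n$. To our knowledge, the bound that is uniform over signals and optimal in $d$ is new, as are the determinant inequalities behind it (Lemmas 3 and 4).

Section II gives the filter and the main theorem. Sections III and IV prove the upper bound, and Section V proves the lower bound. Section VI contains examples, and Section VII concludes. The lemmas are proved in the Appendix.

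## II. Problem Formulation, Filter Description, and Main Result

### A. Problem Formulation

Let $Y_t=X_t+N_t$, $t\in\mathbb Z$. For a given $\sigma^2>0$, let $\mathcal P_\kappa$ be the class of models in which

- $\{X_t\}$ is strictly stationary and $EX_0^2<\infty$;
- $\{N_t\}$ is i.i.d. and independent of $\{X_t\}$, with $EN_0=0$, $EN_0^2=\sigma^2$ and $EN_0^4\le\kappa\sigma^4$.

A filter is a sequence of estimators $\hat X_n(Y^n)$, where $Y^n=(Y_1,\dots,Y_n)$. Put $p=d-1$ and $\mathbf Y_t=[Y_t,\dots,Y_{t-p}]^T$. The Wiener MSE and the excess MSE at time $n$ are

$$\mathbb D_d=\min_{\mathbf u\in\mathbb R^d}E(X_t-\mathbf u^T\mathbf Y_t)^2,\qquad \mathcal E_n(\hat X)=E(X_n-\hat X_n)^2-\mathbb D_d.$$

Let $\boldsymbol\xi_t$ consist of the first $p$ coordinates of $\mathbf Y_t$, so that the last $p$ coordinates form $\boldsymbol\xi_{t-1}$. A vector is *monic* if its first coordinate is one. For a positive definite matrix $M$, put

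$$\operatorname{res}(M)=\min\{\mathbf a^TM\mathbf a:\ \mathbf a\text{ monic}\}.$$

We write $\preceq$ for the positive semidefinite order and $\int$ for the mean over the unit circle. Logarithms are natural. The letters $c,C$ denote positive constants that depend at most on $\kappa$ and may change between occurrences.

By rescaling, we take $\sigma=1$ in all constructions and proofs.

### B. Description of Our Filter

We first define a *base filter*, which reads $Y_{1-p},Y_{2-p},\dots$. For $t\ge0$, let

$$M_t=td\,I+\sum_{s=1}^t s\,\mathbf Y_s\mathbf Y_s^T,$$

and let $K_t$ be its lower right $p\times p$ block. For $t\ge1$, let $\mathbf a_t$ be the monic vector attaining $\operatorname{res}(M_{t-1}+dI)$, and set

$$\gamma_t=\left(1+t\,\boldsymbol\xi_{t-1}^T(K_{t-1}+dI)^{-1}\boldsymbol\xi_{t-1}\right)^{-1/2},\qquad r_t=\gamma_t\,\mathbf a_t^T\mathbf Y_t. \tag{1}$$

For $d=1$, we have $\gamma_t=1$ and take $\det K_t=1$. The base filter outputs

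$$\tilde X_t=Y_t-\frac{\alpha_t}{\beta_t}r_t,\qquad \alpha_t=\sum_{s=1}^t s\gamma_s,\qquad \beta_t=t+\sum_{s=1}^t s(r_s^2+1-\gamma_s). \tag{2}$$

Let $\tilde X_t^{(n)}$ be its output at step $t$ when it is run on the shifted sequence $\{Y_{s+n-t}\}_s$. This is an estimate of $X_n$ from $Y_{n-t+1-p},\dots,Y_n$.

Our filter is $\hat X_n^*=Y_n$ for $n<8d$. For $n\ge8d$, put $m=4\lfloor(n-p)/4\rfloor$, which is at least $n/2$, and define

$$\hat X_n^*=\sum_{t=1}^m\pi_t\tilde X_t^{(n)},\qquad \pi_t=\frac{6t(m+1-t)}{m(m+1)(m+2)}. \tag{3}$$

The weights sum to one. The filter uses only $Y^n$, $d$ and $\sigma^2$.

### C. Main Result

*Theorem 1:* There are a constant $C_\kappa$, depending only on $\kappa$, and an absolute constant $c>0$ such that the following hold for every $d\ge1$.

(a) For every model in $\mathcal P_\kappa$ and every $n\ge1$,

$$\mathcal E_n(\hat X^*)\le C_\kappa\,\sigma^2\min\{1,d/n\}.$$

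(b) Suppose the noise is Gaussian. There is a prior on stationary Gaussian signals of power at most $15\sigma^2$ such that, for every filter and every $n\ge1$, the prior average of $\mathcal E_n(\hat X)$ is at least $c\,\sigma^2\min\{1,d/n\}$.

Neither the filter in (a) nor the prior in (b) depends on a horizon. We may therefore sum both bounds over time.

*Corollary 1:* For $\kappa\ge3$ and all $n,d\ge1$, up to factors depending only on $\kappa$,

$$\inf_{\hat X}\sup_{\mathcal P_\kappa}\mathcal E_n(\hat X)\asymp\sigma^2\min\left\{1,\frac dn\right\},\qquad \inf_{\hat X}\sup_{\mathcal P_\kappa}\frac1n\sum_{t=1}^n\mathcal E_t(\hat X)\asymp\sigma^2\frac dn\log\left(1+\frac nd\right).$$

In particular, with $d=d_n$, either quantity tends to zero if and only if $d_n=o(n)$.

*Remark:* These results concern expected error in the stochastic setting. They do not contain the individual sequence or high probability statements of [1]. We also assume identically distributed noise, which [1] does not.

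## III. Derivation of the Universal Filter

Let $\Sigma=E\mathbf Y_t\mathbf Y_t^T$, so that $\Sigma\succeq I$. Put $v=\operatorname{res}(\Sigma)$, and let $\boldsymbol\theta=[1,\theta_1,\dots,\theta_p]^T$ attain this minimum. The estimator $Y_t-\mathbf g^T\mathbf Y_t$ has MSE $1-2\mathbf g^T\mathbf e_1+\mathbf g^T\Sigma\mathbf g$, where $\mathbf e_1$ is the first unit vector. This is minimized by $\mathbf g=\Sigma^{-1}\mathbf e_1=\boldsymbol\theta/v$. Hence

$$\mathbb D_d=1-\frac1v,\qquad 1\le\|\boldsymbol\theta\|^2\le v. \tag{4}$$

Thus the Wiener filter subtracts the fraction $1/v$ of the linear prediction error from $Y_t$. In (2), $r_t$ estimates that error and $\alpha_t/\beta_t$ estimates the fraction.

*Definition 1:* Let $L_t=\boldsymbol\theta^TM_t\boldsymbol\theta$, $R_t=\operatorname{res}(M_t)$ and $G_t=L_t-R_t$. Also let $\tau_t=t(t+1)/2$.

The quantity $G_t\ge0$ measures how much better the empirical predictor fits the data than $\boldsymbol\theta$ does.

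*Lemma 1:*

(a) $\sum_{s\le t}sr_s^2\le R_t$.

(b) For $t\ge2$, $\;1-\gamma_t\le\frac12\log(\det K_t/\det K_{t-1})$.

(c) $EL_t\le v(\tau_t+td)$ and $EL_t^{-2}+E\beta_t^{-2}\le Ct^{-4}$.

*Proof:* Parts (a) and (b) use the least squares recursion. Part (c) uses the fresh noise in each observation. See Appendix A. ∎

*Lemma 2:* For every $k\ge1$,

$$\sum_{t=1}^k t\,\mathcal E_t(\tilde X)\le Cdk+\frac3v\,E\sum_{t=1}^k t(1-\gamma_t)-\frac{EG_k}{v^2}. \tag{5}$$

*Proof:* We use an estimated loss of the kind in [1], and bound the bias caused by letting the coefficient depend on $Y_t$. See Appendix B. ∎

By Lemma 1(b), the middle term of (5) is controlled by the growth of $\det K_t$. This growth can be large, for example when a strong signal component suddenly appears. We will show that it can be charged to the negative term in (5) and to the size of $v$.

## IV. Analysis

For the next two lemmas, assume $d\ge2$. Let $A$ be the $p\times p$ companion matrix with first row $-[\theta_1,\dots,\theta_p]$ and ones on the subdiagonal. Then

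$$\det(I-zA)=\Theta(z):=1+\theta_1z+\dots+\theta_pz^p.$$

The prediction-error polynomial of a positive definite Toeplitz matrix has no zeros in the closed unit disk. This is its classical minimum-phase property [12]. Hence the eigenvalues of $A$ lie in the open unit disk, although they may be arbitrarily close to its boundary.

*Lemma 3:* Let $Q\succ0$ and $W_t=\sum_{s=0}^{t-1}A^sQ(A^s)^T$. For every $t\ge288p$,

$$\log\frac{\det W_{2t}}{\det W_t}\le Cp\log(2\|\boldsymbol\theta\|^2),$$

where $C$ is absolute.

*Proof:* Rapid growth requires clusters of eigenvalues near the unit circle, and such clusters force $\Theta$ to have a large norm. See Appendix C. ∎

*Remark:* The principle that clustered zeros force a large norm is familiar from the Erdős–Turán theorem and the work of Totik and Varjú; see [13] and its references. Lemma 3 expresses it as a bound on Gramians that is independent of $Q$ and of the stability margin.

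*Lemma 4:* Put $H_T=G_T+T^{-1}\sum_{t=T}^{4T}G_t$. For every $T\ge288d$ and every realization of the data,

$$\log\frac{\det K_{4T}}{\det K_{2T}}\le Cd\log(2v)\,\log\left[2\left(1+\frac{H_T}{Td}\right)\left(1+\frac{L_{4T}}{T^2}\right)\left(1+\frac{T^2}{L_T}\right)\right],$$

where $C$ is absolute.

*Proof:* After reweighting, $K_t$ lies between two Lyapunov recursions, up to rank-one errors measured by the $G_t$. Lemma 3 applies to these recursions. See Appendix D. ∎

*Proof of Theorem 1(a):* For $n<8d$, the excess MSE is $1/v\le1$. Assume $n\ge8d$, and put

$$\Delta_T=\sum_{2T<t\le4T}(1-\gamma_t).$$

For $T\ge288d$, Lemma 1(c) gives $EL_{4T}\le14vT^2$ and $E[T^2/L_T]\le C$. Lemma 1(b), Lemma 4 and Jensen's inequality then give

$$E\Delta_T\le C_1d\log(2v)\left[\log(2v)+\log\left(1+\frac{EH_T}{Td}\right)\right] \tag{6}$$

for some $C_1\ge1$ depending only on $\kappa$. After enlarging $C_1$, this also holds for $T<288d$, since $\Delta_T\le2T$. It is trivial for $d=1$.

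Let $\nu_t$ count the integers $T\in[1,m/4]$ with $2T<t\le4T$. For $1\le t\le m$,

$$\nu_t\ge\min\left\{\frac{t-2}2,\frac m4\right\}-\frac{t+3}4+1=\frac14\min\{t-3,\ m+1-t\}.$$

Thus $t(m+1-t)\le m(4\nu_t+3)$. Summing (5) over $k=1,\dots,m$ yields

$$\sum_{t=1}^m t(m+1-t)\,\mathcal E_t(\tilde X)\le Cdm^2+\frac{12m}v\sum_{T=1}^{m/4}E\Delta_T-\frac1{v^2}\sum_{k=1}^mEG_k. \tag{7}$$

For $0<\eta\le1$ and $y\ge0$, we have $\log(1+y)\le\eta y+\log(1/\eta)$. Apply this in (6) with $\eta=T/(100C_1mv\log(2v))$ to obtain

$$\frac{12m}vE\Delta_T\le\frac{3EH_T}{25v^2}+Cdm\,\frac{\log(2v)}v\left[\log(2v)+\log\frac mT\right]. \tag{8}$$

Since $\sum_{k/4\le T\le k}T^{-1}\le4$, we have $\sum_{T\le m/4}H_T\le5\sum_{k\le m}G_k$. The first term of (8), summed over $T$, is therefore absorbed by the last term of (7). The second sums to at most $Cdm^2$, because $\log^2(2v)/v$ is bounded for $v\ge1$ and $\sum_{T\le m}\log(m/T)\le m$.

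The left side of (7) is thus at most $Cdm^2$. By joint stationarity of signal and noise, $X_n-\tilde X_t^{(n)}$ has the same law as $X_t-\tilde X_t$. Convexity of the square now gives

$$\mathcal E_n(\hat X^*)\le\sum_{t=1}^m\pi_t\,\mathcal E_t(\tilde X)\le\frac{Cd}m\le\frac{2Cd}n.\qquad∎$$

## V. Lower Bound

We need a family with order $d$ parameters in which the Wiener FIR filter is the conditional mean. Its observation spectra must stay above the noise floor even when $n$ is comparable to $d$. Perturbations localized in frequency provide this.

*Proof of Theorem 1(b):* All constants in this proof are absolute.

*Step 1: The prior.* Suppose $d\ge2$. Put $k=\lfloor d/2\rfloor$ and $F(\omega)=|k^{-1}\sum_{l=0}^{k-1}e^{il\omega}|^2$. For $0\le j<k$, define

$$\varphi_j(e^{i\omega})=\tfrac12e^{ik\omega}\left[F(\omega-2\pi j/k)+F(\omega+2\pi j/k)\right].$$

These are real polynomials whose exponents lie between $1$ and $2k-1\le p$. On the unit circle,

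$$\sum_j|\varphi_j|=1,\qquad \int|\varphi_j|=\frac1k,\qquad \frac1{8k}\le\int|\varphi_j|^2\le\frac1k. \tag{9}$$

For the lower bound, note that the $2k-1$ Fourier coefficients of $F$ sum to one, so $\int F^2\ge1/(2k)$.

Let $\mathbf h\in[-\frac12,\frac12]^k$ have independent coordinates with density $2\cos^2(\pi h)$. Put

$$\Theta_{\mathbf h}=1+\sum_jh_j\varphi_j,\qquad f_{\mathbf h}=4/|\Theta_{\mathbf h}|^2.$$

By (9), $|\Theta_{\mathbf h}-1|\le\frac12$ on the closed disk, so $1\le f_{\mathbf h}\le16$. Given $\mathbf h$, let $X$ be centered Gaussian with spectral density $f_{\mathbf h}-1$.

Then $Y$ is autoregressive. Its innovation $(\Theta_{\mathbf h}*Y)_t$ has variance $4$ and covariance $1$ with $N_t$, and $N_t$ is independent of earlier observations. Hence, for $t\ge d$,

$$E[N_t\mid Y^t,\mathbf h]=\tfrac14Y_t+\mathbf h^T\boldsymbol\psi_t,\qquad \psi_{t,j}=\tfrac14(\varphi_j*Y)_t. \tag{10}$$

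For $d=1$, take instead $k=1$, $\varphi_0=1$ and $f_h=4/(1+h)$. Both (9) and (10) still hold. In either case, $1\le f_{\mathbf h}\le16$ and $|\partial f_{\mathbf h}/\partial h_j|\le C|\varphi_j|$.

*Step 2: Reduction to estimating $\mathbf h$.* Expectations now include the prior. Let $\mathcal B_t$ be the smallest prior average of $\mathcal E_t$ over all filters. The mixture process is stationary, so $\mathcal B_t$ is nonincreasing in $t$. It suffices to prove $\mathcal B_n\ge ck/n$ for $n\ge d$.

By (10) and orthogonality, $\mathcal B_t=E\operatorname{Var}(\mathbf h^T\boldsymbol\psi_t\mid Y^t)$ for $t\ge d$. Put

$$\boldsymbol\delta=E[\mathbf h\mid Y^{2n}]-\mathbf h,\qquad \Psi=\sum_{t=n+1}^{2n}\boldsymbol\psi_t\boldsymbol\psi_t^T.$$

Further conditioning reduces expected conditional variance, so

$$n\mathcal B_n\ge\sum_{t=n+1}^{2n}\mathcal B_t\ge E\,\boldsymbol\delta^T\Psi\boldsymbol\delta. \tag{11}$$

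We use the argument of van Trees [14] with a data-dependent weight. Let $\mathbf s$ be the gradient in $\mathbf h$ of the joint log density of $(\mathbf h,Y^{2n})$. Integration by parts gives $E[\mathbf s\boldsymbol\delta^T\mid Y^{2n}]=I$. With $\Omega=\Psi(\Psi+\frac nkI)^{-1}$, the Cauchy–Schwarz inequality gives

$$(E\operatorname{tr}\Omega)^2=(E\,\boldsymbol\delta^T\Omega\mathbf s)^2\le E[\boldsymbol\delta^T\Psi\boldsymbol\delta]\cdot\frac kn\,E\|\mathbf s\|^2. \tag{12}$$

*Step 3: Moment bounds.* The covariance $\Gamma$ of $Y^{2n}$ given $\mathbf h$ satisfies $\Gamma\succeq I$. Its Fisher information for $h_j$ is

$$\tfrac12\operatorname{tr}\left[(\Gamma^{-1}\partial_j\Gamma)^2\right]\le\tfrac12\|\partial_j\Gamma\|_F^2\le n\int(\partial_jf_{\mathbf h})^2\le Cn/k.$$

The prior adds $4\pi^2$ per coordinate. Therefore $E\|\mathbf s\|^2\le Cn$.

Given $\mathbf h$, let $\Lambda_l$ be the lag-$l$ covariance matrix of $\boldsymbol\psi_t$. By (9), $\operatorname{tr}\Lambda_0\in[1/128,1]$, and the absolute row sums of $\Lambda_0$ are at most $1/k$. Hence $\|\Lambda_0\|_F^2\le1/k$. The spectral density matrix of $\boldsymbol\psi_t$ has trace at most one, so Parseval's identity gives

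$$\sum_l(\operatorname{tr}\Lambda_l)^2\le1,\qquad\sum_l\|\Lambda_l\|_F^2\le1.$$

By the Gaussian fourth moment formula,

$$E[\operatorname{tr}\Psi^2\mid\mathbf h]\le\sum_{s,t}\left[\|\Lambda_0\|_F^2+(\operatorname{tr}\Lambda_{t-s})^2+\|\Lambda_{t-s}\|_F^2\right]\le\frac{n^2}k+2n\le\frac{3n^2}k.$$

Another application of Cauchy–Schwarz yields

$$E\operatorname{tr}\Omega\ge\frac{(E\operatorname{tr}\Psi)^2}{E\operatorname{tr}(\Psi^2+\frac nk\Psi)}\ge\frac{(n/128)^2}{4n^2/k}=ck.$$

Substituting into (12) and (11) gives $n\mathcal B_n\ge ck$. Since $k\ge d/3$, the proof is complete. ∎

## VI. Discussion

### A. The Filter of Moon and Weissman at a Fixed Time

The filter of [1] projects

$$\mathbf w_{n-1}=\Big(I+\sum_{t<n}\mathbf Y_t\mathbf Y_t^T\Big)^{-1}\sum_{t<n}(Y_t\mathbf Y_t-\mathbf e_1)$$

onto a fixed ball of radius at least $4$, and applies the result to $\mathbf Y_n$. Observations before time one are set to zero. This filter does not satisfy Theorem 1(a).

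*Proposition 1:* Fix $d$ and a bounded noise law with mean zero and variance one. For every sufficiently large integer $q$, there is a stationary signal with values in $\{0,\pm1\}$ on which this filter has excess MSE at least $1/40$ at time $n=3q+1$.

*Proof:* Let $X_t=\epsilon_tO_t$, where the $\epsilon_t$ are independent fair signs. Let $O_t\in\{0,1\}$ be an independent square wave with period $4q$, duty cycle $\frac12$ and uniform phase. The signal is white with variance $\frac12$, so $\mathbb D_d=\frac13$.

Put $\bar O=(n-1)^{-1}\sum_{t=1}^{n-1}O_t$ and $u=\bar O/(1+\bar O)$. Given the phase, the observations are independent, centered and bounded. The law of large numbers gives $\mathbf w_{n-1}-u\mathbf e_1\to0$ in probability. By bounded convergence, the MSE at time $n$ is $E[(1-u)^2O_n+u^2]+o(1)$.

As $q\to\infty$, the pair $(O_n,\bar O)$ equals $(1,\frac13)$ with probability $\frac14$ and $(0,\frac23)$ with probability $\frac14$. On the remaining event, $O_n$ is a fair bit independent of $\bar O$, so the conditional MSE is at least $\frac13$. The limiting MSE is therefore at least

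$$\frac14\cdot\frac58+\frac14\cdot\frac4{25}+\frac12\cdot\frac13>\frac13+\frac1{40}.\qquad∎$$

### B. Bounded Signals and Noise

For $\kappa\ge4$, Corollary 1 remains true when the supremum is restricted to bounded signals and bounded noise, with arbitrary finite bounds.

To see this, clip the signals of Section V at $\pm B$. Condition each Gaussian noise variable on $[-B,B]$ and rescale it to unit variance. As $B\to\infty$, the law of $(X^n,N^n)$ converges in total variation, and $EN_0^4\to3$.

The MMSE of a bounded variable is continuous in total variation, and the fourth moment bound lets us truncate $N_t$ with uniformly small $L^2$ error. Hence the MMSE of $N_t$ given $Y^t$, which equals that of $X_t$, converges for each $t\le n$. The prior average of $\mathbb D_d$ converges by dominated convergence, so the lower bounds carry over. This argument makes no claim for amplitude bounds fixed independently of $n$.

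### C. Requirement of Strict Stationarity

Although $\mathbb D_d$ depends only on second moments, Theorem 1(a) fails for every filter under wide-sense stationarity.

Let $a\in\{\frac13,\frac23\}$, let $O$ be Bernoulli$(a)$, and let $\epsilon_t,N_t$ be standard Gaussian, all independent. Set $X_n=\sqrt a\,\epsilon_n$, and $X_t=O\epsilon_t$ for $t\ne n$. This signal is white with variance $a$. Its conditional mean at time $n$ is the Wiener estimate $aY_n/(1+a)$.

Both densities of $Y^n$ are at least $\frac14$ times the standard Gaussian density. For any filter and any $n$, the two excess errors therefore sum to at least $\frac18(\frac25-\frac14)^2$.

## VII. Concluding Remarks and Future Work

For strictly stationary signals with finite second moment, in i.i.d. noise of known variance and bounded kurtosis, the minimax cost of not knowing the Wiener FIR filter has order $\sigma^2\min\{1,d/n\}$. Large amplitudes and slow mixing do not increase this order.

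Our constants are not optimized, and a direct evaluation of (3) takes $O(n^2d^3)$ operations. We leave open the sharp constant, a fast recursive implementation, and a single filter that attains the bound for all orders $d$ at once.

## Appendix

Let $\mathcal F_t$ be generated by the whole signal and by $\{N_s\}_{s\le t}$. Then $\gamma_t$, $\mathbf a_t^T\mathbf Y_t-N_t$ and $\boldsymbol\theta^T\mathbf Y_t-N_t$ are $\mathcal F_{t-1}$-measurable.

### A. Proof of Lemma 1

(a) Write a monic vector as $\mathbf a=\mathbf a_t+[0,\mathbf x^T]^T$. Then

$$\mathbf a^TM_t\mathbf a=\operatorname{res}(M_{t-1}+dI)+\mathbf x^T(K_{t-1}+dI)\mathbf x+t(\mathbf a_t^T\mathbf Y_t+\mathbf x^T\boldsymbol\xi_{t-1})^2.$$

Minimizing over $\mathbf x$ gives $R_t=\operatorname{res}(M_{t-1}+dI)+tr_t^2\ge R_{t-1}+tr_t^2$, with $R_0=0$.

(b) We have $\gamma_t^{-2}=\det K_t/\det(K_{t-1}+dI)$ and $1-\gamma_t\le-\log\gamma_t$.

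(c) The first bound follows from (4).

For any real $z$, the variable $V=(N_s+z)^2$ has $EV=1+z^2$ and $EV^2\le8\kappa(EV)^2$. The Paley–Zygmund inequality gives $P(V\ge\frac12)\ge\pi_0:=1/(32\kappa)$. Also, $V\ge\frac12$ implies $\gamma^2V+1-\gamma\ge\frac12$ for every $\gamma\in[0,1]$.

Each of $L_t$ and $\beta_t$ is therefore at least $t+\sum_{s\le t}sV_s$, for some nonnegative adapted sequence with $P(V_s\ge\frac12\mid\mathcal F_{s-1})\ge\pi_0$. Keep only the terms with $s>t/2$. The resulting sum stochastically dominates $t(Z+4)/4$, where $Z$ is Binomial$(\lceil t/2\rceil,\pi_0)$. Finally,

$$E(Z+4)^{-2}\le E\frac1{(Z+1)(Z+2)}\le\frac4{\pi_0^2t^2}.\qquad∎$$

### B. Proof of Lemma 2

Put $\lambda_t=\alpha_t/\beta_t$ and $\beta_0=0$, and define

$$\ell_t(\lambda)=\lambda^2(\beta_t-\beta_{t-1})-2\lambda t\gamma_t,\qquad \varepsilon_t=E[\lambda_t(\gamma_t-N_tr_t)].$$

All expectations below exist, since $0\le\lambda_t\le t$ and $Er_t^2\le EL_t<\infty$. Because $X_t-\tilde X_t=\lambda_tr_t-N_t$, (4) gives

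$$t\,\mathcal E_t(\tilde X)\le t/v+E\ell_t(\lambda_t)+2t\varepsilon_t. \tag{13}$$

The coefficient $\lambda_t$ minimizes $\sum_{s\le t}\ell_s$. The standard "be the leader" induction [15, Lemma 3.1] therefore gives

$$\sum_{t\le k}\ell_t(\lambda_t)\le\sum_{t\le k}\ell_t(1/v)=\beta_k/v^2-2\alpha_k/v.$$

Let $U_k=\sum_{t\le k}t(1-\gamma_t)$. Then $\alpha_k=\tau_k-U_k$, and Lemma 1(a) gives $\beta_k\le k+L_k-G_k+U_k$. By Lemma 1(c) and $v\ge1$,

$$\frac{\tau_k}v+E\sum_{t\le k}\ell_t(\lambda_t)\le(d+1)k+\frac{3EU_k}v-\frac{EG_k}{v^2}.$$

In view of (13), it remains to show that $\sum_{t\le k}t\varepsilon_t\le Ck$.

Fix $t$, drop the subscript, and write $E'$ for expectation given $\mathcal F_{t-1}$. We have $r=\zeta+\gamma N$ and $\lambda=(\alpha/t)/(B+r^2)$, where $\zeta$, $\gamma$, $\alpha$ and $B=(\beta_t-tr_t^2)/t>0$ are $\mathcal F_{t-1}$-measurable. With $D=(B+r^2)(B+\zeta^2)$,

$$\frac r{B+r^2}-\frac\zeta{B+\zeta^2}=\gamma N\left[\frac1{B+\zeta^2}-\frac{r(r+\zeta)}D\right].$$

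Multiply by $N$, and use $E'N=0$ and $E'N^2=1$. This gives

$$E'\frac{\gamma-Nr}{B+r^2}=\gamma\,E'\frac{\zeta^2-r^2+N^2r(r+\zeta)}D. \tag{14}$$

Let $q(x)=x/(B(B+x))$. Since $r(r+\zeta)\le4\zeta^2+3N^2$ and $D\ge B(B+\zeta^2)$, (14) is at most $5q(\zeta^2)+3\kappa/B^2$.

The function $q$ is increasing and subadditive, and $\zeta^2\le2r^2+2N^2$. Hence $q(\zeta^2)\le2q(r^2)+2N^2/B^2$, and (14) is at most

$$10E'q(r^2)+13\kappa/B^2.$$

For $t=1$ we have $B\ge1$, so $\varepsilon_1\le C$. For $t\ge2$, use $tB\ge\beta_{t-1}$, $\alpha_t\le t^2$ and $q(r^2)=1/B-t/\beta_t$ to get

$$t\varepsilon_t\le10t^3E(\beta_{t-1}^{-1}-\beta_t^{-1})+13\kappa t^4E\beta_{t-1}^{-2}.$$

By Lemma 1(c), the last term is bounded and $E\beta_t^{-1}\le Ct^{-2}$. Summation by parts shows that the first term sums to at most $Ck$. ∎

### C. Proof of Lemma 3

Let $z_1,\dots,z_p$ be the eigenvalues of $A$, and put $\phi=\log(2\|\boldsymbol\theta\|^2)\ge\log2$. On the unit disk define

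$$P_j(\zeta)=\frac{1-|z_j\zeta|^2}{|1-\bar z_j\zeta|^2},\qquad w(\zeta)=\sum_jP_j(\zeta)=p-2\operatorname{Re}\frac{\zeta\Theta'(\zeta)}{\Theta(\zeta)}.$$

The last identity holds because the eigenvalues are closed under conjugation. These functions are positive and harmonic, and $w(0)=p$.

*Step 1: The set $\{w\ge3p\}$ has area at most $C\phi/p$.*

We use the Calderón–Zygmund weak-type inequality [16, Ch. II]: for $f\in L^1(\mathbb C)$, the principal value $\iint f(z)(z-\zeta)^{-2}$ exceeds $s$ in modulus on a set of $\zeta$ of area at most $C\|f\|_1/s$.

Inside the disk, the same bound holds for a finite complex measure on the circle. Indeed, convolve the measure with the uniform density on a disk of radius $\epsilon$. By the mean value property, the transform is unchanged for $|\zeta|<1-\epsilon$. Now let $\epsilon\to0$.

Put $u=\log|\Theta|$ on the circle. Since $\Theta$ has no zeros in the closed disk, $\int u=0$. Thus

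$$\int|u|=2\int u^+\le\int\log(1+|\Theta|^2)\le\phi.$$

The Schwarz formula gives $\Theta'(\zeta)/\Theta(\zeta)=\int2z(z-\zeta)^{-2}u(z)$. Where $w\ge3p$, this has modulus at least $p$. The claim follows.

*Step 2: Assigning a depth to each eigenvalue.*

If $w$ takes the value $9p$ on the segment $[0,z_j]$, let $\zeta_j$ be such a point nearest to the origin, and put $y_j=1-|\zeta_j|$. Otherwise put $y_j=0$.

Suppose $y_j>0$. By Harnack's inequality, $3p\le w\le27p$ on the disk of radius $y_j/2$ about $\zeta_j$. Also $P_j(\zeta_j)\ge1/(1-|\zeta_j|^2)\ge1/(2y_j)$. By the mean value property, the area integral of $P_j$ over this disk is at least $\pi y_j/8$. Summing over $j$ and using Step 1,

$$\frac\pi8\sum_jy_j\le\iint_{\{3p\le w\le27p\}}w\le C\phi. \tag{15}$$

*Step 3: Damping the eigenvalues of small depth.*

Order the eigenvalues so that $y_1\le\dots\le y_p$. Fix $k$, and define $\rho>0$ by $\rho^2=1-144py_k/t\ge\frac12$. We claim that

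$$w(\rho^2z_j)\le t/8\qquad\text{for }j\le k. \tag{16}$$

If this fails, then $\zeta_j$ exists and lies on $[0,\rho^2z_j]$, because $t/8\ge9p$. For a positive harmonic function $w$, the quantity $\frac{1-|\zeta|}{1+|\zeta|}w(\zeta)$ is nonincreasing along radii, since this is true of each Poisson kernel. Hence $(1-\rho^2)t/16<9py_j$, which contradicts $y_j\le y_k$.

For $|z|=1$, put

$$D(z)=\sum_{l\le k}\frac{1-|\rho z_l|^2}{|1-\rho z_lz|^2}.$$

Choose $j\le k$ to minimize $|1-\rho z_jz|=|z-\rho\bar z_j|$. For every $l\le k$,

$$|1-\rho^2z_l\bar z_j|\le|1-\rho z_lz|+|z-\rho\bar z_j|\le2|1-\rho z_lz|.$$

With (16), this gives $D(z)\le4w(\rho^2z_j)\le t/2$.

*Step 4: Growth of solutions.*

Let $f_0,f_1,\dots$ satisfy the linear recurrence with characteristic roots $z_1,\dots,z_k$. Then

$$F(z):=\sum_{s\ge0}f_s\rho^sz^s=\frac{V(z)}{\prod_{l\le k}(1-\rho z_lz)}$$

for a polynomial $V$ of degree less than $k$. Let $B(z)=\prod_{l\le k}(z-\rho\bar z_l)/(1-\rho z_lz)$.

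On $z=e^{i\omega}$, we have $|B|=1$ and $-i\partial_\omega B=DB$. The function $B\bar F=z^k\bar V/\prod_{l\le k}(1-\rho z_lz)$ has no negative frequencies. Therefore

$$0\le\int\overline{B\bar F}\,(-i\partial_\omega)(B\bar F)=\int D|F|^2-\sum_ss\rho^{2s}|f_s|^2.$$

This is an $L^2$ form of Bernstein's inequality for rational functions; compare [17, Ch. 7].

Since $D\le t/2$, at least half of $\sum_s\rho^{2s}|f_s|^2$ comes from $s<t$. Consequently,

$$\sum_{s<2t}|f_s|^2\le2\rho^{-4t}\sum_{s<t}|f_s|^2\le2e^{576py_k}\sum_{s<t}|f_s|^2. \tag{17}$$

By Schur triangularization, $A^T$ has a $k$-dimensional complex invariant subspace with eigenvalues $z_1,\dots,z_k$. For $\mathbf x$ in this subspace, (17) applies to each coordinate of $Q^{1/2}(A^T)^s\mathbf x$. Hence $\mathbf x^*W_{2t}\mathbf x\le2e^{576py_k}\,\mathbf x^*W_t\mathbf x$.

By the Courant–Fischer theorem, the $k$th smallest eigenvalue of $W_t^{-1}W_{2t}$ is at most $2e^{576py_k}$. Summing logarithms over $k$ and using (15) proves the lemma. ∎

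### D. Proof of Lemma 4

We use the following fact. For $Q'\succ0$ and any square matrix $B$, the function

$$P\mapsto\frac{\det(BPB^T+Q')}{\det P}=\det Q'\,\det(P^{-1}+B^TQ'^{-1}B) \tag{18}$$

is nonincreasing on positive definite matrices.

*Step 1: Freezing the weights.*

Put $q_s=\min\{1,T/s\}$. For $T\le t\le4T$, define

$$M'_t=\sum_{s=1}^tq_s(M_s-M_{s-1})=q_tM_t+\sum_{s=T}^{t-1}(q_s-q_{s+1})M_s.$$

Define $K'_t,L'_t,R'_t,G'_t$ from $M'_t$ in the same way as the unprimed quantities. The matrices $M'_t$ increase with $t$, and $\frac14M_t\preceq M'_t\preceq M_t$. With $R=R_T$ and $L=L_{4T}$,

$$Td\le R\le R'_t\le L'_t\le L.$$

The map $M\mapsto\boldsymbol\theta^TM\boldsymbol\theta-\operatorname{res}(M)$ is convex, and $q_s-q_{s+1}\le1/T$. Thus $G'_t\le G_t+H_T$. Set

$$g=\frac1T\sum_{t=T}^{4T-1}G'_t\le4H_T,\qquad \chi=1+\frac{Tg}{dR}.$$

*Step 2: Two Lyapunov inequalities.*

Let $\mathbf b$ be the first unit vector of $\mathbb R^p$. If $\mathbf y\in\mathbb R^d$ has last $p$ coordinates $\boldsymbol\xi$, then its first $p$ coordinates are $A\boldsymbol\xi+\mathbf b\,\boldsymbol\theta^T\mathbf y$. Let $\mathbf s_t$ consist of the last $p$ coordinates of $M'_t\boldsymbol\theta$, so that $G'_t=\mathbf s_t^TK_t'^{-1}\mathbf s_t$.

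The weight of $\mathbf Y_s\mathbf Y_s^T$ in $M'_t$ is $\min\{s,T\}$. For $T\le t<4T$, the matrix $K'_{t+1}$ therefore equals the upper left $p\times p$ block of $M'_t$ plus

$$Z_t=q_{t+1}d\,I+\sum_{s=0}^{T-1}\boldsymbol\xi_s\boldsymbol\xi_s^T.$$

This is the shift structure used in fast least squares algorithms. It gives

$$K'_{t+1}=AK'_tA^T+A\mathbf s_t\mathbf b^T+\mathbf b\mathbf s_t^TA^T+L'_t\mathbf b\mathbf b^T+Z_t.$$

For every $x>0$,

$$\pm(A\mathbf s_t\mathbf b^T+\mathbf b\mathbf s_t^TA^T)\preceq x^{-1}A\mathbf s_t\mathbf s_t^TA^T+x\,\mathbf b\mathbf b^T.$$

Put $Q=R\mathbf b\mathbf b^T+dI+\sum_{s=0}^{T-1}\boldsymbol\xi_s\boldsymbol\xi_s^T$ and $\mu=\chi+L/R$. Taking first $x=\chi R$ and then $x=G'_t+R/2$, we obtain

$$K'_{t+1}\preceq AK_t^+A^T+\mu Q,\qquad K_t^+=K'_t+\frac{\mathbf s_t\mathbf s_t^T}{\chi R}, \tag{19}$$

$$K'_{t+1}\succeq AK_t^-A^T+\tfrac14Q,\qquad K_t^-=K'_t-\frac{\mathbf s_t\mathbf s_t^T}{G'_t+R/2}. \tag{20}$$

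Both $K_t^+$ and $K_t^-$ are positive definite, and

$$\frac{\det K_t^+}{\det K'_t}=1+\frac{G'_t}{\chi R},\qquad\frac{\det K'_t}{\det K_t^-}=1+\frac{2G'_t}R.$$

Let $W_j$ be the Gramian of Lemma 3 for this $Q$. Define

$$\Phi(P)=\log\det\left(A^{2T}P(A^{2T})^T+W_{2T}\right)-\log\det P.$$

By (18), $\Phi$ is nonincreasing.

*Step 3: Growth after time $2T$.*

For $2T\le t\le4T$, let $F_t=\log\det(A^jK'_t(A^j)^T+\mu W_j)$ with $j=4T-t$. By (19) and (18), for $t<4T$,

$$F_{t+1}\le\log\det\left(A^jK_t^+(A^j)^T+\mu W_j\right)\le F_t+\frac{G'_t}{\chi R}.$$

The last terms sum to at most $Tg/(\chi R)\le d$. Since $F_{4T}=\log\det K'_{4T}$ and $\mu\ge1$,

$$\log\frac{\det K'_{4T}}{\det K'_{2T}}\le\Phi(K'_{2T})+p\log\mu+d. \tag{21}$$

*Step 4: Excitation before time $2T$.*

Let $J=\max\{288d,\lfloor T/\chi\rfloor\}$, so that $T/(2\chi)\le J\le T$. The interval $[T,2T)$ contains at least $T/(2J)$ disjoint intervals of $J$ consecutive integers. On one of them, say $[t_0,t_1)$, we have $\sum G'_t\le2Jg$.

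On this interval, put $Q_t=K'_{t+1}-AK_t^-A^T$. By (20), $Q_t\succeq Q/4$. Define

$$P_{t_0}=K'_{t_0},\qquad P_{t+1}=AP_tA^T+Q_t.$$

By induction, $P_t\succeq K'_t$ and $P_{t_1}\succeq W_J/4$. Since $P_t\succeq K_t^-$, (18) gives $\det P_{t+1}/\det P_t\le\det K'_{t+1}/\det K_t^-$. Multiplying these inequalities and using concavity of the logarithm,

$$\delta:=\log\frac{\det P_{t_1}}{\det K'_{t_1}}\le J\log\left(1+\frac{4g}R\right)\le288d\log(4\chi)+4d.$$

The last step uses $J\le288d+T/\chi$, together with $1+4g/R\le4\chi$ and $Tg/(\chi R)\le d$.

Now $K'_{2T}\succeq K'_{t_1}$ and $P_{t_1}\succeq K'_{t_1}$, so

$$\Phi(K'_{2T})\le\Phi(K'_{t_1})\le\Phi(P_{t_1})+\delta\le\Phi(W_J/4)+\delta\le\log\frac{\det W_{2T+J}}{\det W_J}+p\log4+\delta.$$

Since $2T+J\le6\chi J$, we may apply Lemma 3 at most $\lceil\log_2(6\chi)\rceil$ times. With (4), this gives

$$\Phi(K'_{2T})\le Cd\log(2v)\log(2\chi). \tag{22}$$

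*Step 5: Conclusion.*

Combine (21) and (22), and use $\mu\le2\chi L/R$. Returning from $K'$ to $K$ costs at most $p\log4$. Hence

$$\log\frac{\det K_{4T}}{\det K_{2T}}\le Cd\log(2v)\log(2\chi)+d\log\frac LR.$$

Let $h=1+H_T/(Td)$. Then $L_T/R=1+G_T/R\le h$, and therefore

$$\chi\le4h^2\left(1+\frac{T^2}{L_T}\right),\qquad\frac LR\le h\,\frac{L_{4T}}{T^2}\,\frac{T^2}{L_T}.$$

Substituting these bounds proves the lemma. ∎

## References

[1] T. Moon and T. Weissman, "Universal FIR MMSE filtering," *IEEE Trans. Signal Process.*, vol. 57, no. 3, pp. 1068–1083, 2009.

[2] D. Garber and E. Hazan, "Universal MMSE filtering with logarithmic adaptive regret," arXiv:1111.1136, 2011.

[3] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," in *Proc. Conf. Learning Theory*, 2020.

[4] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," *IEEE Trans. Autom. Control*, vol. 68, 2023.

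[5] A. Juditsky and A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[6] M. Falahatgar, A. Orlitsky, V. Pichapati, and A. T. Suresh, "Learning Markov distributions: Does estimation trump compression?," in *Proc. IEEE Int. Symp. Inf. Theory*, 2016.

[7] Y. Han, S. Jana, and Y. Wu, "Optimal prediction of Markov chains with and without spectral gap," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[8] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454, 2024.

[9] R. L. Brown, J. Durbin, and J. M. Evans, "Techniques for testing the constancy of regression relationships over time," *J. Roy. Statist. Soc. B*, vol. 37, 1975.

[10] W. James and C. Stein, "Estimation with quadratic loss," in *Proc. 4th Berkeley Symp. Math. Statist. Prob.*, vol. 1, 1961.

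[11] S. Lacoste-Julien, M. Schmidt, and F. Bach, "A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method," arXiv:1212.2002, 2012.

[12] S. Haykin, *Adaptive Filter Theory*, 4th ed. Prentice-Hall, 2002.

[13] V. Totik, "Polynomials with zeros and small norm on curves," *Proc. Amer. Math. Soc.*, vol. 140, pp. 3531–3539, 2012.

[14] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
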